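# Minimax Regret for Model-Based Reinforcement Learning with Long-Term Average Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in a constrained Markov decision process (CMDP) with $S$ states, $A$ actions, unknown transitions and $K$ long-term average constraints. We propose CMDP-CTV, a polynomial-time algorithm that plans over short epochs and carries a terminal value from each epoch to the next. For ergodic CMDPs with mixing time $T_M$, its regret and all $K$ constraint violations are $\tilde O(\sqrt{T_MSAT}+T_MS^3A)$ with high probability. No slackness is assumed, and we prove a lower bound that matches the leading term. Without ergodicity, we obtain $\tilde O(\min\{K,S\}^{1/4}\sqrt{HSAT}+HS^3A)$, where $H$ bounds the bias spans of the optimal policy. This rate is minimax optimal for every fixed $K$. The best previous efficient algorithm for this setting handles one constraint with known slack $\kappa$ and has regret $\tilde O(H^2S^2A\sqrt T/\kappa)$. We also show that prior knowledge of $T_M$ is unnecessary, whereas prior knowledge of $H$ is necessary.

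## 1 Introduction

Consider a server that chooses a processing speed in every time slot. A higher speed completes more jobs, but it draws more power and wears the hardware faster. The operator wants the largest throughput that keeps average power and average wear within budget. The arrival process is unknown and the server is never reset, so the controller must learn while it runs. Each experiment can then cost both throughput and budget.

Such problems are modeled as CMDPs with long-term average constraints [Altman, 1999]. For ergodic CMDPs, Agarwal, Bai and Aggarwal [2022a] bound the Bayesian regret and constraint violations of posterior sampling by $\tilde O(T_MS\sqrt{AT})$ under a slackness assumption. (The notation $\tilde O$ hides logarithmic factors, including $\log K$.) Later work obtained $\sqrt T$ bounds for weakly communicating CMDPs, first by nonconvex planning [Chen et al., 2022] and recently in polynomial time [Yu et al., 2026b]. All of these bounds exceed the unconstrained minimax rate by polynomial factors.

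We remove these factors for ergodic CMDPs with any number of constraints, and for weakly communicating CMDPs with a fixed number of constraints.

| Work | Setting | Leading regret term | Needs slack | Polynomial time |
|---|---|---|---|---|
| Agarwal et al. [2022a] | ergodic, any $K$ | $T_MS\sqrt{AT}$ (Bayesian) | yes | yes |
| Chen et al. [2022] | span $H$, $K=1$ | $HS\sqrt{AT}$ | no | not known |
| Yu et al. [2026b] | span $H$, $K=1$ | $H^2S^2A\sqrt T/\kappa$ | yes | yes |
| **Theorem 1(a)** | span $H$, any $K$ | $\min\{K,S\}^{1/4}\sqrt{HSAT}$ | no | yes |
| **Theorem 1(b)** | ergodic, any $K$ | $\sqrt{T_MSAT}$ | no | yes |

A primal-dual method that replans every $m$ steps loses about $\sqrt{mT}$ through delayed dual updates. It also loses about $HT/m$ at the epoch boundaries, and balancing the two losses gives $T^{2/3}$. Our first idea is to end each plan with a terminal value that may fall freely but may rise only as fast as the dual weights move. The boundary losses then telescope, and we can take $m=HS$ regardless of $T$.

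Our second idea controls the estimation error. The value functions follow the dual weights and need not converge. We approximate them at several resolutions by functions from small deterministic families. This gives the $\sqrt{SA}$ dependence and, in the ergodic case, a polylogarithmic dependence on $K$.

## 2 Related Work

For unconstrained average-reward MDPs of diameter $D$, Jaksch et al. [2010] proved an upper bound $\tilde O(DS\sqrt{AT})$ and a lower bound $\Omega(\sqrt{DSAT})$. Fruit et al. [2018] used clipping to obtain an efficient span-dependent algorithm. The rate $\tilde O(\sqrt{HSAT})$ was attained by Zhang and Ji [2019], and efficiently by Boone and Zhang [2024] and Zamir et al. [2026]. The last two works also attain it without knowing the span.

For ergodic CMDPs, Singh et al. [2020] obtained $\tilde O(T^{2/3})$ bounds, which Agarwal et al. [2022a] improved as described above. Under slackness, Agarwal et al. [2022b] and Chen et al. [2022] tighten the constraints to obtain zero or constant violation. The regret bound of the latter has leading terms that include $t_{\rm mix}^2t_{\rm hit}\sqrt{S^3AT}/\kappa$, in their mixing and hitting parameters. Provodin et al. [2024] give a Bayesian bound $\tilde O(DS\sqrt{AT})$ for communicating CMDPs. Outside the ergodic case, that bound and ours use different parameters and are not directly comparable.

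For weakly communicating CMDPs, Chen et al. [2022] give an efficient $\tilde O(T^{2/3})$ algorithm and an inefficient $\tilde O(\sqrt T)$ algorithm. Ghosh et al. [2023] and Yu et al. [2026a] give efficient primal-dual algorithms for linear CMDPs, with rates $T^{3/4}$ and $T^{2/3}$. The closest work is Yu et al. [2026b]. It appends the cumulative violation of one constraint to the state and achieves $\tilde O(\sqrt T)$ with $O(S^2AT^{5/2})$ operations. Our algorithm works on the original state space, and its running time is nearly linear in $T$.

Several of our ingredients come from earlier work.

- Steering a vector payoff by exponential weights goes back to Blackwell [1956] and Freund and Schapire [1997]. Cheung [2019] uses dual steering in average-reward MDPs.
- Charging errors to the total decrease of a value estimate is the principle of real-time dynamic programming [Barto et al., 1995; Efroni et al., 2019]. See also Hong et al. [2025].
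- The $1/n$ bonus and the quadratic correction in Lemma 4 adapt the quasi-optimism argument of Lee and Oh [2025].
- Our variance estimates follow the total-variance method [Azar et al., 2017; Zamir et al., 2026] and the use of reference functions [Zhang et al., 2020]. We combine them with Maurey's empirical method [Pisier, 1981] and chaining [Dudley, 1967].

## 3 Problem Formulation

The CMDP has state space $\mathcal S$ and action space $\mathcal A$, of sizes $S,A\ge2$, and transition kernel $P$. It has a reward $r$ and costs $c^1,\dots,c^K$, all mapping $\mathcal S\times\mathcal A$ to $[0,1]$, with $K\ge1$. The thresholds are $C_k\in[0,1]$. The initial state is arbitrary.

For $u:\mathcal S\to\mathbb R$, let $Pu(s,a)$ and $\mathbb Vu(s,a)$ be the mean and variance of $u$ under $P(\cdot|s,a)$, and let $\mathrm{sp}(u)=\max u-\min u$. For a stationary policy $\pi$ and a function $\phi$ on $\mathcal S\times\mathcal A$, write $\phi_\pi(s)=\sum_a\pi(a|s)\phi(s,a)$.

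**Definition 1 (Mixing time).** Let $T^\pi_{s\to s'}$ be the number of transitions needed to reach $s'$ from $s$ under the stationary policy $\pi$. Following Agarwal et al. [2022a], we call
$$T_M=\sup_\pi\max_{s\ne s'}\mathbb E[T^\pi_{s\to s'}]$$
the mixing time. We call the CMDP ergodic if $T_M<\infty$. Aperiodicity is not required.

**Assumption 1.** The agent knows $r$, the costs $c^k$, the thresholds $C_k$ and the horizon $T$. It does not know $P$.

The benchmark $\pi^*$ maximizes the long-term average reward among stationary policies whose $k$-th average cost is at most $C_k$ for every $k$.

**Assumption 2.** The policy $\pi^*$ exists, and its average reward $\lambda^*$ and average costs $\zeta^k\le C_k$ do not depend on the initial state. The agent knows an integer $H\ge1$ that bounds the spans of its bias functions $v^0,\dots,v^K$. These satisfy
$$\lambda^*+v^0=(r+Pv^0)_{\pi^*},\qquad \zeta^k+v^k=(c^k+Pv^k)_{\pi^*}.$$

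This is the benchmark used for weakly communicating CMDPs by Chen et al. [2022] and Yu et al. [2026b]. Our upper bounds use neither weak communication nor the optimality of $\pi^*$. In a feasible ergodic CMDP, $\pi^*$ is given by the occupancy-measure linear program, and its spans are at most $T_M$ by Lemma 3.

For a target reward $\lambda\in[0,1]$, define
$$g^0_\lambda=r-\lambda,\qquad g^k_\lambda=C_k-c^k\quad(1\le k\le K).$$
Put $h^0=v^0-\min v^0$, and $h^k=\max v^k-v^k$ for $k\ge1$. Then, for every $\lambda\le\lambda^*$ and $0\le k\le K$,
$$0\le h^k\le H,\qquad h^k\le(g^k_\lambda+Ph^k)_{\pi^*}.\tag{1}$$

The reward regret and the constraint violations are
$$R(T)=T\lambda^*-\sum_{t=1}^Tr(s_t,a_t),\qquad R^k(T)=\Big(\sum_{t=1}^Tc^k(s_t,a_t)-TC_k\Big)_+.$$
We write $\bar R(T)=\max\{R(T),R^1(T),\dots,R^K(T)\}$.

## 4 The CMDP-CTV Algorithm

CTV stands for *carried terminal value*. Given $\delta\in(0,1)$, set
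$$L=\log\frac{32S^2A(K+1)T}{\delta},\qquad m=HS,\qquad B=3H,\qquad \eta=\frac1{\sqrt{mT}},$$
$$\beta=\sqrt{\frac{HT}{SA}}+200HSL,\qquad \alpha=\frac L\beta .$$

Epoch $e$ starts at time $t_e$ and lasts $\ell_e\le m$ steps. Let $N_e(s,a)$ count the visits to $(s,a)$ before the epoch, and let $n_e=\max\{1,N_e\}$. Let $\hat P_e$ be the empirical kernel, taken to be uniform at unvisited pairs. The bonus is
$$b_e=\beta/n_e+32\alpha H.$$

Given a reward function $f$, a terminal value $V$ and a shift $\sigma\ge0$, the *plan* $U^\sigma$ is computed by backward induction:
$$U^\sigma_0=V,\qquad U^\sigma_i(s)=\min\Big\{B,\ \max_a\big(f-\sigma+b_e+\hat P_eU^\sigma_{i-1}\big)(s,a)\Big\},\quad 1\le i\le m.\tag{2}$$

**Algorithm 1: CMDP-CTV.** Initialize $\lambda=1$, $V\equiv B$ and $Z^0=\dots=Z^K=0$. For $e=1,2,\dots$, until $T$ steps have been played:

1. Let $w_e^k=e^{-\eta Z^k}/\sum_{k'=0}^Ke^{-\eta Z^{k'}}$.
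2. Compute $U^0$ for $f=\sum_kw_e^kg^k_\lambda$ and the current $V$.
3. If some $U^0_i(s)$ is negative and $\lambda>0$, *reset*: put $\lambda\leftarrow(\lambda-\eta m)_+$ and $V\leftarrow B$, and return to Step 2. If some $U^0_i(s)$ is negative and $\lambda=0$, *abort* and play arbitrarily from then on.
4. Denote the current $\lambda,V,f$ by $\lambda_e,V_e,f_e$. Let $\sigma_e$ be the largest $\sigma\in\{0,1/S,\dots,1\}$ such that $U^\sigma_i(s)\ge-B$ for all $i,s$.
5. For $i=m,\dots,1$, at the current time $t$, play
$$a_t\in\arg\max_a\big(f_e+b_e+\hat P_eU^{\sigma_e}_{i-1}\big)(s_t,a),$$
and add $g^k_{\lambda_e}(s_t,a_t)$ to each $Z^k$. End the epoch early if $t=T$, or if some pair has now been played $n_e(s,a)$ times in this epoch.
6. Update the terminal value pointwise:
$$V\leftarrow\min\big\{B,\ \min\{V_e,U^0_m\}+2\eta B\ell_e\big\}.\tag{3}$$

The shift $\sigma_e$ is needed only for Theorem 1(b). Plans are monotone in $\sigma$, so it can be found by binary search. One plan costs $O(mS^2A)$ operations. There are at most $T/m+3SAL$ epochs and $\lceil\sqrt{T/m}\rceil$ resets. For $T\ge HS^2A$, the total cost is therefore $\tilde O((S^2A+AK)T)$ arithmetic operations.

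## 5 Analysis

We begin by showing that the target never falls much below $\lambda^*$. The lemma holds on a high-probability concentration event $\mathcal E$, defined in Appendix A.2.

**Lemma 1.** On $\mathcal E$, Algorithm 1 never aborts, and $\lambda_e\ge\lambda^*-\eta m$ in every epoch.

*Proof outline.* We replace each $h^k$ in (1) by $\psi^k=h^k+4\alpha(h^k)^2$. This function satisfies the same inequality in the empirical model with the bonus. Once $\lambda\le\lambda^*$, both $V_e$ and the unshifted plan dominate $\sum_kw^k_e\psi^k\ge0$. The rise allowed in (3) preserves this domination when the weights change. The full proof is in Appendix A.3.

The regret and the violations have four common sources:

- **(R.1)** the dual updates and the discretization of the target;
- **(R.2)** the epoch boundaries;
- **(R.3)** the bonuses and the randomness of the transitions;
- **(R.4)** the error of the empirical kernel on the plans.

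**Theorem 1.** Under Assumptions 1 and 2, each of the following holds for Algorithm 1 with probability at least $1-\delta$. The constants are universal.

**(a)** For every CMDP,
$$\bar R(T)=O\Big(L^4\big(\min\{K,S\}^{1/4}\sqrt{HSAT}+HS^3A\big)\Big).$$

**(b)** If the CMDP is ergodic and $H\ge T_M$, then
$$\bar R(T)=O\Big(L^4\big(\sqrt{HSAT}+HS^3A\big)\Big).$$

**(c)** For every CMDP, $\bar R(T)=O(LS\sqrt{HAT})$.

*Proof outline.* Exponential weights reduce all $K+1$ bounds to a lower bound on the total weighted reward, at a cost of $\tilde O(\sqrt{mT})$. This accounts for (R.1).

For (R.2), the boundary terms telescope up to the total decrease of $V$. Each coordinate of $V$ stays in $[0,B]$ and rises by $O(B\sqrt{T/m})$ in total. The decrease summed over all states is therefore $O(SB\sqrt{T/m})=O(\sqrt{HST})$.

The variances of the plans along the trajectory sum to $O(HT)$, which bounds (R.3).

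For (R.4), we approximate $f_e$ to accuracy $\theta$ in a net of logarithmic size $\tilde O(\min\{K,\theta^{-2}\})$. To each net point we attach reference functions defined from the true kernel. Up to smaller terms, the plan differs from its reference by a function of cumulative variance $O(H\theta T)$. In the ergodic case this improves to $O(H\theta^2T)$. Chaining from $\theta=1$ to $\theta\approx1/S$ gives (a) and (b). The full proof is in Appendix A.

With $H=\lceil T_M\rceil$, part (c) improves the bound of Agarwal et al. [2022a] by a factor $\sqrt{T_M}$ for every $T$, up to logarithms. Part (b) improves it by $\sqrt{T_MS}$ once $T\ge T_MS^5A$. Their slackness assumption already implies this condition. Indeed, it forces $T\ge(2ST_M)^4A^2$, and $T_M\ge S/2$ because the hitting times of distinct states are distinct integers.

In the ergodic case, $T_M$ need not be known.

**Corollary 1.** There is a polynomial-time algorithm, given no bound on $T_M$ or on any span, such that on every feasible ergodic CMDP, with probability at least $1-3\delta$,
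$$\bar R(T)=\tilde O\big(\sqrt{T_MSAT}+T_MS^3A+T_M^3SA\big).$$

When slack is available, the usual tightening of the constraints removes the violations.

**Corollary 2.** Suppose that $H\ge T_M$ and that some stationary policy has average costs at most $C_k-\kappa$ for all $k$. Let $\mathcal B$ be the bound in Theorem 1(b), and suppose that $\mathcal B\le\kappa T$. Run Algorithm 1 with thresholds $C_k-\mathcal B/T$, which does not require knowing $\kappa$. With probability at least $1-\delta$,
$$R^k(T)=0\ \text{ for all }k,\qquad R(T)\le(1+1/\kappa)\,\mathcal B .$$

## 6 Evaluation Against Lower Bounds

We evaluate the algorithm against lower bounds and report no simulations. The first bound shows that the leading term of Theorem 1(b) is optimal up to logarithms. It shows the same for Theorem 1(a) when $K$ is fixed.

**Theorem 2.** Let $S$ be even, $H\ge12$ and $T\ge HSA$. For every algorithm there is an ergodic CMDP with one constraint, satisfying Assumption 2, on which
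$$\min\{\mathbb E[R(T)],\,\mathbb E[R^1(T)]\}\ge\sqrt{HSAT}/864 .$$
If $H\ge6S$, this CMDP also has $T_M\le H$.

The second bound concerns the input $H$.

**Theorem 3.** Let $T\ge H\ge4$. There are two communicating CMDPs $\mathcal M_0,\mathcal M_1$, with three states, two actions and one constraint, that differ only in their transitions and have the following properties.

- The optimal policy of $\mathcal M_0$ has bias spans at most $H$.
- An optimal policy of $\mathcal M_1$ has bias spans zero.
- Every algorithm with $\mathbb E[R(T)]\le T/2$ on $\mathcal M_0$ has $\mathbb E[R^1(T)]\ge\sqrt{HT}/96$ on $\mathcal M_1$.

Take $H$ to be a small power of $T$. Then no algorithm that is ignorant of the spans can bound both regret and violation by $\tilde O(\sqrt T)$ times a polynomial in the spans. Without constraints, such adaptation is possible [Boone and Zhang, 2024; Zamir et al., 2026].

## 7 Conclusion

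For large $T$, the minimax rate of regret and violation in ergodic CMDPs is $\sqrt{T_MSAT}$, up to factors logarithmic in the parameters and in $K$. A polynomial-time algorithm attains this rate without slackness. For a fixed number of constraints, the same algorithm attains the minimax rate $\sqrt{HSAT}$ without ergodicity. We do not know whether the factor $\min\{K,S\}^{1/4}$ is necessary in that setting. Our additive term $HS^3A$ is also a factor $S$ larger than the unconstrained one of Zamir et al. [2026].

## A Proofs of the Regret Bounds

### A.1 Variable Definitions

The symbol $\lesssim$ hides universal constants only. Since $\bar R(T)\le T$, all parts of Theorem 1 are trivial when $T<HS^2AL^2$. We therefore assume $T\ge HS^2AL^2$ in its proof. Sums over $t$ run over the steps played before any abort. By Lemma 1, these are all $T$ steps on $\mathcal E$.

For a time $t$ in epoch $e$, a subscript $t$ on an object of that epoch denotes evaluation at $(s_t,a_t)$. Thus $f_t=f_e(s_t,a_t)$, and likewise for $b_t$, $n_t$, $P_tu$, $\hat P_tu$ and $\mathbb V_tu$. With $i=m-(t-t_e)$, put
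$$W_t=U^{\sigma_e}_i,\qquad W'_t=U^{\sigma_e}_{i-1}.$$
These functions take values in $[-B,B]$ and are known at the start of the epoch. Within an epoch, $W_{t+1}=W'_t$. By (2) and the choice of $a_t$,
$$W_t(s_t)\le f_t-\sigma_e+b_t+\hat P_tW'_t.\tag{4}$$

Let $E$ be the number of epochs, and let $E_0$ be the number with $\ell_e<m$. At the $j$-th visit to a pair, the stopping rule gives $j\le2n_t$. Each pair triggers that rule at most $1+\log_2T$ times. Hence
$$\sum_t\frac1{n_t}\le2SAL,\qquad E_0\le3SAL,\qquad E\le\frac Tm+E_0.\tag{5}$$

Define
$$\Gamma=L\sqrt{HSAT}+L^2HS^2A,\qquad \Lambda=HT/S+HS\Gamma .$$
The parameter choices and (5) give
$$HS\alpha\le\frac1{200},\qquad \alpha HT+\beta+\sum_t\frac\beta{n_t}\lesssim\Gamma\lesssim T,\qquad H^2(E+L)\lesssim\frac{HT}S+H\Gamma\le\Lambda.\tag{6}$$

Finally, let $J=\lceil\log_2S\rceil$ and $\theta_j=2^{-j}$ for $0\le j\le J$.

### A.2 Auxiliary Lemmas

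We use two standard inequalities.

*Bernstein's inequality.* The mean of $n$ i.i.d. variables with variance $v$ and range of length $M$ is within $\sqrt{2vx/n}+Mx/n$ of its expectation with probability at least $1-2e^{-x}$.

*Freedman's inequality* [Beygelzimer et al., 2011, Theorem 1]. Let $\xi_t\le M$ be martingale differences with conditional variances $v_t$, and fix $0<\mu\le1/M$. With probability at least $1-e^{-L}$,
$$\sum_t\xi_t\le\mu\sum_tv_t+L/\mu.\tag{7}$$

For $x\ge1$, call a function $u:\mathcal S\to\mathbb R$ *$x$-concentrated* if, in every epoch and at every pair,
$$|(\hat P_e-P)u|\le\sqrt{2x\,\mathbb Vu/n_e}+x\,\mathrm{sp}(u)/n_e .$$

**Lemma 2 (Concentration).**

1. A deterministic $u$ is $x$-concentrated with probability at least $1-2SATe^{-x}$.
2. If the $S$ state indicators are $L$-concentrated, then every $u$ is $SL$-concentrated.
3. If $u$ is $x$-concentrated, $x\le SL$ and $\mathrm{sp}(u)\le2B$, then $|(\hat P_e-P)u|\le(x/\beta)\mathbb Vu+\beta/n_e$.
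4. If the functions $u_t$ are all $x$-concentrated, with $x\le SL$ and $\mathrm{sp}(u_t)\le4B$, then
$$\sum_t|(\hat P_t-P_t)u_t|\lesssim\Big(xSAL\sum_t\mathbb V_tu_t\Big)^{1/2}+\Gamma .$$

*Proof.* For part 1, draw an i.i.d. sequence of successors for each pair in advance. Apply Bernstein's inequality to each of its first $T$ prefixes. At unvisited pairs the bound is trivial.

For part 2, write $(\hat P_e-P)u=\sum_{s'}(\hat P_e-P)(s')\,(u(s')-Pu)$. Bound each $|(\hat P_e-P)(s')|$ by $\sqrt{2LP(s')/n_e}+L/n_e$ and apply Cauchy–Schwarz.

For part 3, use $\sqrt{2x\mathbb Vu/n_e}\le(x/\beta)\mathbb Vu+\beta/(2n_e)$ and $x\,\mathrm{sp}(u)\le6HSL\le\beta/2$.

Part 4 follows from Cauchy–Schwarz and (5). ∎

Let $\psi^k=h^k+4\alpha(h^k)^2$. The event $\mathcal E$ is that the state indicators and $\psi^0,\dots,\psi^K$ are all $L$-concentrated.

The next lemma collects the facts we need about $T_M$.

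**Lemma 3 (Hitting times).**

1. If $T_M<\infty$ and $v\le d+(Pv)_\pi$ for a stationary $\pi$ and a constant $d\ge0$, then $\mathrm{sp}(v)\le dT_M$.
2. We have $T_M\le\tau$ if and only if, for each state $y$, there is $u:\mathcal S\to[0,\tau]$ with $u(y)=0$ and $u(s)\ge1+Pu(s,a)$ for all $s\ne y$ and all $a$.

*Proof.* Optional stopping gives $v(s)\le d\,\mathbb E[T^\pi_{s\to s'}]+v(s')$, which proves part 1. It also gives $\mathbb E[T^\pi_{s\to y}]\le u(s)$ for any $u$ as in part 2. Conversely, if $T_M\le\tau$, the maximal expected hitting time of $y$ solves $u(s)=1+\max_aPu(s,a)$ for $s\neq y$ [Bertsekas and Tsitsiklis, 1996, Chapter 2]. ∎

We next show that a quadratic correction absorbs the variance term in Lemma 2(3).

**Lemma 4 (Quadratic correction).** Let $0<\mu\le1/(16H)$. Suppose that $h:\mathcal S\to[0,2H]$ satisfies $h\le(g+Ph)_\pi$ for some $g\le2$. Then $\psi=h+4\mu h^2$ takes values in $[0,B]$, and
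$$\psi\le(g+P\psi-\mu\mathbb V\psi)_\pi+32\mu H .$$

*Proof.* On $[0,2H]$, the map $z\mapsto z+4\mu z^2$ is $2$-Lipschitz and at most $3z/2$. Thus $0\le\psi\le B$ and $\mathbb V\psi\le4\mathbb Vh$. Consequently,
$$P\psi-\mu\mathbb V\psi=Ph+4\mu(Ph)^2+4\mu\mathbb Vh-\mu\mathbb V\psi\ge Ph+4\mu(Ph)^2 .$$
Let $z=(Ph)_\pi$. By Jensen's inequality, $(g+P\psi-\mu\mathbb V\psi)_\pi\ge h+4\mu z^2$. Since $h-z\le2$ and $0\le h+z\le4H$, we have $z^2\ge h^2-8H$. ∎

All our variance estimates come from the following lemma.

**Lemma 5 (Total variance).** Fix $M>0$. Let $X_t,X'_t:\mathcal S\to[0,M]$ be determined before $s_{t+1}$ is drawn, with $X_{t+1}=X'_t$ within each epoch. With probability at least $1-e^{-L}$, the following holds. If $d_t,\gamma_t\ge0$ satisfy $X_t(s_t)+\gamma_t\le P_tX'_t+d_t$ for all $t$, then
$$\sum_t\mathbb V_tX'_t+4M\sum_t\gamma_t\le8M\sum_td_t+6M^2E+64M^2L .$$

*Proof.* Let $Y_t=X_t+M$ and $Y'_t=X'_t+M$, which take values in $[M,2M]$. Then
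$$\mathbb V_tX'_t=\big[P_t(Y_t'^2)-Y'_t(s_{t+1})^2\big]+\big[Y'_t(s_{t+1})^2-Y_t(s_t)^2\big]+\big[Y_t(s_t)^2-(P_tY'_t)^2\big].$$

The first bracket is a martingale difference bounded by $3M^2$, with conditional variance at most $16M^2\mathbb V_tX'_t$. By (7) with $\mu=1/(32M^2)$, its sum is at most $\frac12\sum_t\mathbb V_tX'_t+32M^2L$.

The second bracket telescopes to at most $3M^2$ in each epoch.

The third is at most $(d_t-\gamma_t)(Y_t(s_t)+P_tY'_t)\le4Md_t-2M\gamma_t$. Summing and rearranging proves the claim. ∎

We now bound the boundary losses (R.2). This lemma is deterministic.

**Lemma 6 (Boundary terms).** Let $D_e=U^{\sigma_e}_{m-\ell_e}(s_{t_{e+1}})-U^{\sigma_e}_m(s_{t_e})-\ell_e\sigma_e$, where the plan is that of epoch $e$. Then
$$\sum_eD_e\lesssim\sqrt{HST}+HSAL .$$

*Proof.* Let $y_e=(V_e-U^0_m)_+$, so that $V_e-y_e=\min\{V_e,U^0_m\}$. This function takes values in $[0,B]$ by Step 3. Let $V_{E+1}$ be the result of the last update. By (3),
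$$V_e-y_e\le V_{e+1}\le V_e-y_e+2\eta B\ell_e+B\,\mathbf 1\{\text{epoch }e+1\text{ has a reset}\}.\tag{8}$$
There are at most $\lceil1/(\eta m)\rceil$ resets, and $1/(\eta m)=\eta T=\sqrt{T/m}$. Summing the upper bound in (8) over epochs and states gives
$$\sum_e\|y_e\|_1\le S\big(2B+3B\sqrt{T/m}\big)=6HS+9\sqrt{HST}.$$

Induction in (2) shows that $U^\sigma_i\ge U^0_i-i\sigma$ for $\sigma\ge0$. Hence, if $\ell_e=m$,
$$D_e\le V_e(s_{t_{e+1}})-U^0_m(s_{t_e})\le V_{e+1}(s_{t_{e+1}})-V_e(s_{t_e})+2\|y_e\|_1 ,$$
where the last step uses the lower bound in (8). If $\ell_e<m$, then
$$D_e\le2B\le V_{e+1}(s_{t_{e+1}})-V_e(s_{t_e})+3B.$$
Summing gives $\sum_eD_e\le B+2\sum_e\|y_e\|_1+3BE_0$, and (5) completes the proof. ∎

Define the one-step error
$$\varepsilon_t=32\alpha H+2\beta/n_t+S\alpha\,\mathbb V_tW'_t.$$
On $\mathcal E$, inequality (4) and Lemma 2(2–3) give
$$W_t(s_t)\le f_t-\sigma_e+P_tW'_t+\varepsilon_t.\tag{9}$$

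**Lemma 7 (Variance of the plans).** On $\mathcal E$, outside an event of probability $e^{-L}$,
$$\sum_t\mathbb V_tW'_t\lesssim HT,\qquad \sum_t\varepsilon_t\lesssim S\Gamma .$$

*Proof.* Apply Lemma 5 with $X_t=W_t+B$, $X_t'=W_t'+B$, $M=6H$, $\gamma_t=0$ and $d_t=1+\varepsilon_t$. By (6),
$$\sum_t\mathbb V_tW'_t\le48HS\alpha\sum_t\mathbb V_tW'_t+O(HT).$$
Since $48HS\alpha<1/2$, the first claim follows. The second follows from the first and (6). ∎

It remains to construct the reference functions for (R.4). Every $f_e$ lies in the convex hull $\mathcal F$ of the $K+2$ functions $r$, $r-1$ and $C_k-c^k$. All of these take values in $[-1,1]$.

**Lemma 8 (Nets).** For $1\le j\le J$ there is a deterministic $\theta_j$-net $\mathcal N_j\subset\mathcal F$ in the supremum norm with $\log|\mathcal N_j|\lesssim L^2\min\{K,\theta_j^{-2}\}$.

*Proof.* Let $q=\lceil2\theta_j^{-2}\log(4SA)\rceil$. Let $\mathcal N_j$ consist of all averages of $q$ generators of $\mathcal F$, with repetition allowed. Given $f\in\mathcal F$, sample $q$ generators independently according to its convex weights. By Hoeffding's inequality and a union bound over pairs, their average is within $\theta_j$ of $f$ with probability at least $1-2SAe^{-q\theta_j^2/2}\ge1/2$. So $\mathcal N_j$ is a net.

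Its size is at most $\min\{(K+2)^q,(q+1)^{K+1}\}$. Also $\log(q+1)\lesssim L$, because $\theta_j\ge1/(2S)$. ∎

Let $f^j_e$ be a point of $\mathcal N_j$ nearest to $f_e$, with ties broken by a fixed rule.

**Lemma 9 (References in general).** There are deterministic families $\mathcal R_1,\dots,\mathcal R_J$ of functions $\mathcal S\to[-B,B]$, with $\log|\mathcal R_j|\lesssim L^2\min\{K,\theta_j^{-2}\}$, that have the following property. On the event of Lemma 7, outside a further event of probability $Je^{-L}$, there are $G^j_t\in\mathcal R_j$ with
$$\sum_t\mathbb V_t(W'_t-G^j_t)\lesssim H\theta_jT+\Lambda\qquad(1\le j\le J).$$

*Proof.* For $\phi\in\mathcal N_j$ and $\sigma\in\{0,1/S,\dots,1\}$, define $F_0\equiv-B$ and
$$F_i(s)=\operatorname{clip}_{[-B,B]}\max_a\big(\phi-\theta_j-\sigma+PF_{i-1}-S\alpha\mathbb VF_{i-1}\big)(s,a),\qquad 1\le i\le m.$$
Let $\mathcal R_j$ consist of all these functions. Its size is at most $|\mathcal N_j|(S+1)(m+1)$, which gives the stated bound since $m\le T$. In epoch $e$ we use the sequence with $\phi=f^j_e$ and $\sigma=\sigma_e$.

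We first show that $U^{\sigma_e}_i\ge F_i$ on $\mathcal E$. This holds for $i=0$. If it holds for $i-1$, then Lemma 2(2–3) gives
$$b_e+\hat P_eU^{\sigma_e}_{i-1}\ge b_e+\hat P_eF_{i-1}\ge PF_{i-1}-S\alpha\mathbb VF_{i-1}.$$
Moreover, $f_e\ge\phi-\theta_j$, and $U^{\sigma_e}_i\ge-B$ by Step 4. The claim follows for $i$.

At time $t$, with $i=m-(t-t_e)$, put
$$G^j_t=F_{i-1},\qquad X_t=(W_t-F_i)_+,\qquad X'_t=(W'_t-F_{i-1})_+.$$
Both $X_t$ and $X'_t$ take values in $[0,6H]$. On $\mathcal E$ the positive parts can be dropped.

If $F_i(s_t)=B$, then $X_t(s_t)=0$. Otherwise the upper clip is inactive, and
$$F_i(s_t)\ge f_t-2\theta_j-\sigma_e+P_tF_{i-1}-S\alpha\mathbb V_tF_{i-1}.$$
Subtract this from (9) and use $\mathbb V_tF_{i-1}\le2\mathbb V_tW'_t+2\mathbb V_tX'_t$. In both cases,
$$X_t(s_t)\le P_tX'_t+2\theta_j+3\varepsilon_t+2S\alpha\mathbb V_tX'_t .$$
Lemma 5, Lemma 7 and (6) now give
$$\sum_t\mathbb V_tX'_t\le96HS\alpha\sum_t\mathbb V_tX'_t+O(H\theta_jT+\Lambda).$$
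Since $96HS\alpha<1/2$, the lemma follows. ∎

**Lemma 10 (References in the ergodic case).** Suppose that $H\ge T_M$. Then Lemma 9 holds, for different families, with $\theta_j^2$ in place of $\theta_j$ in the variance bound and with exceptional probability $(J+1)e^{-L}$.

*Proof.* Every stationary policy induces an irreducible chain. Hence each $\phi\in\mathcal F$ has an optimal gain $\rho_\phi\in[-1,1]$ and a bias $h_\phi$ satisfying
$$\rho_\phi+h_\phi(s)=\max_a(\phi+Ph_\phi)(s,a)\tag{10}$$
[Puterman, 1994, Section 8.4]. Normalize so that $\min h_\phi=0$. Lemma 3(1) gives $h_\phi\le2H$.

If $\|\phi-\phi'\|_\infty\le\theta$, then $|\rho_\phi-\rho_{\phi'}|\le\theta$. For a policy $\pi$ attaining the maximum in (10), the difference $v=h_\phi-h_{\phi'}$ then satisfies $v\le2\theta+(Pv)_\pi$. Therefore
$$\mathrm{sp}(h_\phi-h_{\phi'})\le2\theta H.\tag{11}$$

Take $\mathcal R_j=\{h_\phi:\phi\in\mathcal N_j\}$ and $G^j_t=h_{f^j_e}$. Abbreviate $h_e=h_{f_e}$ and $\rho_e=\rho_{f_e}$.

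*Step 1: the shift is at least the optimal gain, up to a small error.* Apply Lemma 4 with $h=h_e$, $g=f_e-\rho_e$, $\mu=S\alpha$ and a policy attaining the maximum in (10). Together with Lemma 2(2–3), it gives $\psi:\mathcal S\to[0,B]$ with
$$\psi(s)\le\max_a\big(f_e-\rho_e+32S\alpha H+b_e+\hat P_e\psi\big)(s,a).$$
We have $V_e\ge0\ge\psi-B$. By induction, $U^\sigma_i\ge\psi-B\ge-B$ for all $i$ whenever $\sigma\le\rho_e-32S\alpha H$. Since $\rho_e\le1$ and $\sigma_e\ge0$, the choice of $\sigma_e$ gives
$$\rho_e-\sigma_e\le1/S+32S\alpha H.\tag{12}$$

*Step 2: the plan is close to $h_e$.* Let $\gamma_t=\rho_e+h_e(s_t)-f_t-P_th_e$, which is nonnegative by (10). Put $X_t=W_t-h_e+2B$ and $X'_t=W'_t-h_e+2B$, with values in $[0,3B]$. By (9) and (12),
$$X_t(s_t)+\gamma_t\le P_tX'_t+\varepsilon_t+1/S+32S\alpha H .$$
Lemma 5, Lemma 7 and (6) yield
$$\sum_t\mathbb V_t(W'_t-h_e)+H\sum_t\gamma_t\lesssim\Lambda.\tag{13}$$

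*Step 3: $h_e$ is close to its reference.* Now let $X_t=X'_t$ be $h_e-G^j_t$ minus its minimum. By (11), it takes values in $[0,2\theta_jH]$. The definition of $\gamma_t$, together with (10) for $f^j_e$, gives
$$X_t(s_t)\le P_tX'_t+\gamma_t+2\theta_j.$$
Apply Lemma 5 with $M=2\theta_jH$, with $d_t=\gamma_t+2\theta_j$, and with zero in place of that lemma's $\gamma_t$. By (13) and (6),
$$\sum_t\mathbb V_t(h_e-G^j_t)\lesssim\theta_jH\Big(\theta_jT+\sum_t\gamma_t\Big)+H^2(E+L)\lesssim H\theta_j^2T+\Lambda .$$
Combining this with (13) and $\mathbb V(u+v)\le2\mathbb Vu+2\mathbb Vv$ completes the proof. ∎

### A.3 Proofs of the Results in the Main Text

**Proof of Lemma 1.** Let $\Psi_e=\sum_kw^k_e\psi^k$, which takes values in $[0,B]$. Suppose that $\lambda\le\lambda^*$. Apply Lemma 4 to (1) with $\mu=\alpha$, and then Lemma 2(3) with $x=L$. On $\mathcal E$ this gives
$$\psi^k\le(g^k_\lambda+b_e+\hat P_e\psi^k)_{\pi^*}\qquad(0\le k\le K).$$
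The policy is the same for every $k$. Averaging with the weights $w_e$ therefore gives
$$\Psi_e(s)\le\max_a(f+b_e+\hat P_e\Psi_e)(s,a),\qquad f=\sum_kw^k_eg^k_\lambda .$$
So $V\ge\Psi_e$ implies $U^0_i\ge\Psi_e\ge0$ for all $i$. In that case Step 3 neither resets nor aborts.

Each $Z^k$ changes by at most $\ell_e$ during epoch $e$. Thus $w^k_{e+1}\ge e^{-2\eta\ell_e}w^k_e$, and the total variation distance between $w_e$ and $w_{e+1}$ is at most $2\eta\ell_e$. It follows that
$$\Psi_{e+1}\le\min\{B,\Psi_e+2\eta B\ell_e\}.$$
By (3), the inequality $V\ge\Psi_e$ at the start of epoch $e$ implies $V\ge\Psi_{e+1}$ at the start of epoch $e+1$.

When $\lambda$ first takes a value at most $\lambda^*$, we have $V\equiv B\ge\Psi_e$, by initialization or by the reset. From then on there is no reset or abort. No abort can occur earlier, since then $\lambda>\lambda^*\ge0$. Finally, $\lambda$ starts at $1$ and falls by at most $\eta m$ at a time, so $\lambda_e\ge\lambda^*-\eta m$. ∎

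**Proof of Theorem 1.** We work on $\mathcal E$ and on the other events used below. Their failure probabilities are added at the end.

*The dual updates.* Let $\Delta^k_e\in[-\ell_e,\ell_e]$ be the increment of $Z^k$ in epoch $e$. Hoeffding's lemma gives
$$\log\sum_kw^k_ee^{-\eta\Delta^k_e}\le-\eta\sum_{t=t_e}^{t_{e+1}-1}f_t+\frac{\eta^2\ell_e^2}2 .$$
The left sides sum to $\log\big(\sum_ke^{-\eta Z^k}/(K+1)\big)$, evaluated at the final $Z$. Since $\sum_e\ell_e^2\le mT$, every final $Z^k$ satisfies
$$-Z^k\le-\sum_tf_t+\big(\log(K+1)+\tfrac12\big)\sqrt{mT}.$$
We have $R^k(T)=(-Z^k)_+$ for $k\ge1$. Lemma 1 gives $R(T)\le-Z^0+\sqrt{mT}$. Hence
$$\bar R(T)\le\Big(-\sum_tf_t\Big)_++O(\Gamma).\tag{14}$$

*The weighted reward.* Let $\Xi=\sum_t|(\hat P_t-P_t)W'_t|$. Summing (4) and telescoping within epochs gives
$$-\sum_tf_t\le\sum_eD_e+\sum_tb_t+\sum_t\big(P_tW'_t-W'_t(s_{t+1})\big)+\Xi .$$
The first sum is $O(\Gamma)$ by Lemma 6, and the second is $O(\Gamma)$ by (6). For the third, apply (7) with $\mu=\alpha\le1/(2B)$. This bounds it by $\alpha\sum_t\mathbb V_tW'_t+\beta$, which is $O(\Gamma)$ by Lemma 7. With (14),
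$$\bar R(T)\le\Xi+O(\Gamma).\tag{15}$$

*Part (c).* Lemma 2(2) and (4), with Lemma 7, give $\Xi\lesssim LS\sqrt{HAT}+\Gamma$. Since $T\ge HS^2AL^2$, we have $\Gamma\le2LS\sqrt{HAT}$. This proves (c).

*Parts (a) and (b).* For (a), use Lemma 9 and put $p=1$ and $\chi=\sqrt{\min\{K,S\}}$. For (b), use Lemma 10 and put $p=2$ and $\chi=1$. Set $\mathcal R_0=\{0\}$ and $G^0_t=0$. Using Lemma 7 for $j=0$, we have in both cases
$$\sum_t\mathbb V_t(W'_t-G^j_t)\lesssim H\theta_j^pT+\Lambda\qquad(0\le j\le J).\tag{16}$$
Decompose
$$W'_t=\sum_{j=1}^J(G^j_t-G^{j-1}_t)+(W'_t-G^J_t).$$

The set of differences $\mathcal R_j-\mathcal R_{j-1}$ is deterministic. By Lemma 2(1–2) and a union bound, on $\mathcal E$ and outside an event of probability $2SATe^{-L}$, all its members are $x_j$-concentrated, where
$$x_j=\min\big\{SL,\ L+\log(|\mathcal R_j||\mathcal R_{j-1}|)\big\}\lesssim L^2\min\{K,S,\theta_j^{-2}\}.$$
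In both cases $x_j\theta_j^p\lesssim L^2\chi$. For $p=1$ this uses $\min\{z,\theta^{-2}\}\le\sqrt z/\theta$.

By (16) at levels $j$ and $j-1$, we have $\sum_t\mathbb V_t(G^j_t-G^{j-1}_t)\lesssim H\theta_j^pT+\Lambda$. Lemma 2(4) therefore gives
$$\sum_t|(\hat P_t-P_t)(G^j_t-G^{j-1}_t)|\lesssim L^{3/2}\sqrt{\chi HSAT}+L\sqrt{S^2A\Lambda}+\Gamma .$$

For the remainder $W'_t-G^J_t$, the right side of (16) is $O(\Lambda)$, because $\theta_J\le1/S$. Lemma 2(4) with $x=SL$ bounds its contribution by $O(L\sqrt{S^2A\Lambda}+\Gamma)$. Moreover,
$$\sqrt{S^2A\Lambda}\le\sqrt{HSAT}+\sqrt{HS^3A\,\Gamma}\le2\Gamma+HS^3A .$$
There are $J+1\lesssim L$ contributions, so
$$\Xi\lesssim L^4\big(\sqrt{\chi HSAT}+HS^3A\big).$$
With (15), this proves (a) and (b).

*The failure probability.* Each part uses at most $S+K+1+J$ concentration events of failure probability $2SATe^{-L}$. It also uses at most $J+3$ martingale events of failure probability $e^{-L}$. Since $J\le S$, the total is at most $32S^2A(K+1)Te^{-L}=\delta$. ∎

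**Proof of Corollary 1.** Begin by playing uniformly random actions. Let $\hat P$ be the current empirical kernel. Let $\hat T_M\in[1,\infty]$ be its mixing time, which Lemma 3(2) allows us to compute by linear programming. Let $n$ be the smallest visit count, truncated below at $1$, and put
$$\epsilon=\sqrt{2SL/n}+2SL/n.$$
Apply the proof of Lemma 2(1–2) to functions with values $\pm1$. With probability at least $1-\delta$, every row of $\hat P-P$ has $\ell_1$ norm at most $\epsilon$ at all times up to $T$. Then $|(\hat P-P)u|\le\epsilon\,\mathrm{sp}(u)/2$ for every $u$.

Suppose that $\epsilon T_M\le1$. If $u$ is a function from Lemma 3(2) for $P$ with $\tau=T_M$, then $2u$ is such a function for $\hat P$. Hence $\hat T_M\le2T_M$. Symmetrically, $\epsilon\hat T_M\le1$ implies $T_M\le2\hat T_M$.

Stop exploring when $\epsilon\hat T_M\le1/2$. At that time $T_M\le2\hat T_M$, so $\epsilon T_M\le1$ and $\hat T_M\le2T_M$. Thus $H=\lceil2\hat T_M\rceil$ lies in $[T_M,5T_M]$. Run Algorithm 1 afresh with this $H$ for the remaining steps.

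Exploration has stopped by the time $\epsilon\le1/(4T_M)$, for which $n=O(T_M^2SL)$ suffices. By Markov's inequality, each window of $\lceil2T_M\rceil+1$ steps contains a given pair with conditional probability at least $1/(2A)$. By a Chernoff bound and a union bound over pairs, exploration lasts $O(T_M^3SAL)$ steps with probability at least $1-\delta$. Each of these steps adds at most $1$ to $\bar R(T)$. Theorem 1(b), applied conditionally on the exploration phase, covers the rest. ∎

**Proof of Corollary 2.** Let $\omega=\mathcal B/(\kappa T)\le1$. Mix the occupancy measures of $\pi^*$ and of the slack policy with weights $1-\omega$ and $\omega$. By ergodicity, the mixture is the occupancy measure of a stationary policy. That policy meets the tightened thresholds and has average reward at least $\lambda^*-\omega$.

Apply Theorem 1(b) to the tightened CMDP. Each cumulative cost is at most $T(C_k-\mathcal B/T)+\mathcal B=TC_k$. The cumulative reward is at least $T(\lambda^*-\omega)-\mathcal B$. ∎

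**Proof of Theorem 2.** We use an ergodic version of the two-state construction of Jaksch et al. [2010]. Let
$$n=S/2,\qquad p=2/H\le1/6,\qquad \epsilon=\tfrac1{12}\sqrt{pnA/T}\le p.$$
The states are pairs $(i,x)\in\{1,\dots,n\}\times\{0,1\}$. At every step, including the first, the index $i$ is drawn uniformly and independently. The bit $x$ starts at $0$ and moves from $1$ to $0$ with probability $p$. From $(i,0)$, it moves to $1$ with probability $p+\epsilon$ under a hidden action $a^*_i$, and with probability $p$ under the other actions.

Let $r=x$, $c^1=1-x$ and $C_1=1-\lambda^*$, where $\lambda^*=(p+\epsilon)/(2p+\epsilon)$. Then $R^1(T)=R(T)_+$, so it suffices to bound $\mathbb E[R(T)]$.

Call a step a *mistake* if the state is $(i,0)$ and the action is not $a^*_i$. Let $h=x/(2p+\epsilon)$. Then $r+Ph-h$ equals $\lambda^*-\epsilon/(2p+\epsilon)$ at mistakes and $\lambda^*$ elsewhere. So the policy that makes no mistakes is optimal and feasible, with spans at most $H$. Since $h(s_1)=0$,
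$$\mathbb E[R(T)]\ge\frac{\epsilon}{3p}\,\mathbb E[\text{number of mistakes}].\tag{17}$$

Fix $i$ and the hidden actions at all other indices. Let $\mathbb P_a$ be the law of the trajectory when $a^*_i=a$. Let $\mathbb P_0$ be the law when no action at $(i,0)$ has the increased probability. Let $N_a$ count the plays of $a$ at $(i,0)$, and let $M_a=\sum_{a'\ne a}N_{a'}$.

We have $\mathbb P_0(x_{t+1}=0)\ge p+(1-3p)\,\mathbb P_0(x_t=0)$, so $\mathbb P_0(x_t=0)\ge1/3$ by induction. Hence
$$\frac T{3n}\le\sum_a\mathbb E_0[N_a]\le\frac Tn .$$

The current index is independent of the past and of $x_t$. Under either law, the expectation of $M_a$ therefore equals that of $\frac1n\sum_tY_t$. Here $Y_t\in[0,1]$ is $\mathbf 1\{x_t=0\}$ times the probability that the algorithm, given the past, would avoid $a$ at $(i,0)$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2\epsilon^2\mathbb E_0[N_a]/p$. By Pinsker's inequality,
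$$\mathbb E_a[M_a]\ge\mathbb E_0[M_a]-\frac Tn\,\epsilon\sqrt{\mathbb E_0[N_a]/p}.$$
Average over $a$, using $A\ge2$ and Jensen's inequality:
$$\frac1A\sum_a\mathbb E_a[M_a]\ge\frac T{6n}-\frac Tn\,\epsilon\sqrt{\frac T{nAp}}=\frac T{12n}.$$
With uniformly random hidden actions, the expected number of mistakes is thus at least $T/12$. By (17), some choice of hidden actions has
$$\mathbb E[R(T)]\ge\frac{\epsilon T}{36p}=\frac{\sqrt{HSAT}}{864}.$$

It remains to bound $T_M$. For a target state $y$, let $u(y)=0$. Let $u=6n$ at the other states with the same bit as $y$, and $u=6n+1/p$ at states with the opposite bit. The bit flips with some probability $q\in[p,2p]$. At states with the same bit as $y$,
$$1+Pu=6n+1+q/p-6(1-q)\le6n.$$
At the other states,
$$1+Pu\le6n+1+(1-q)/p\le6n+1/p.$$
Lemma 3(2) gives $T_M\le3S+H/2$, which is at most $H$ when $H\ge6S$. ∎

**Proof of Theorem 3.** Let $p=1/H$, $\epsilon=\frac14\sqrt{p/T}\le p/4$ and $C_1=1/2$. The states are $0$, $1$ and $z$, and the initial state is $z$.

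- The *safe* action has reward $0$ and cost $1/2$, and always leads to $z$.
- The *risky* action has reward $1$. At $z$, it costs $1$ and leads to state $1$. At $x\in\{0,1\}$, it costs $x$ and either stays or moves to $1-x$. The move $1\to0$ has probability $p$. The move $0\to1$ has probability $p$ in $\mathcal M_0$ and $p+\epsilon$ in $\mathcal M_1$.

In $\mathcal M_0$, always playing risky is feasible and has average reward $1$. Its reward bias is constant, and its cost bias has span $(H+1)/2\le H$.

In $\mathcal M_1$, put $v(0)=0$ and $v(1)=v(z)=1/(2p+\epsilon)$. The quantity $c^1+Pv-v$ is at least $1/2$ under the safe action. Under the risky action it equals $1$ at $z$ and $(p+\epsilon)/(2p+\epsilon)$ elsewhere, so it is at least $1/2+\epsilon/(6p)$.

Let $N$ be the number of risky plays. Since $v$ is maximal at the initial state, every policy satisfies
$$\mathbb E_1\Big[\sum_t\big(c^1(s_t,a_t)-\tfrac12\big)\Big]\ge\frac\epsilon{6p}\,\mathbb E_1[N]\tag{18}$$
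over any horizon. Every feasible stationary policy therefore has average reward $0$. Always playing safe is optimal, and its biases are constant.

Suppose that $\mathbb E_0[R(T)]\le T/2$, so that $\mathbb E_0[N]\ge T/2$. The divergence between the two trajectory laws is at most $2T\epsilon^2/p=1/8$. By Pinsker's inequality, $\mathbb E_1[N]\ge T/4$. Then (18) gives
$$\mathbb E_1[R^1(T)]\ge\frac{\epsilon T}{24p}=\frac{\sqrt{HT}}{96}.\qquad∎$$
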